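\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The constant-angle conjugate gradient method with exact line search: its sharp worst-case rate and its acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the conjugate gradient parameter $\beta_k=\omega\|g_k\|/\|d_{k-1}\|$ makes steepest descent faster or slower. Let $G=(\omega+\sqrt{1+\omega^2})^2$. Under exact line search, the existing theory guarantees the rate of steepest descent with the condition number $\kappa$ multiplied by $G$. We first prove that $\kappa$ is in fact divided by $G$: for $0\le\omega\le1$ and all $\kappa$ above an absolute constant, the worst-case convergence factor on quadratics of arbitrary dimension is exactly $(\kappa-G)/(\kappa+G)$. Then, we show that larger values of $\omega$ change the order of the complexity. With $\omega=\kappa^{1/4}$, the method needs $O(\kappa^{3/4}\log(1/\varepsilon))$ iterations, although it enforces no conjugacy and uses only the directions of the gradients. Both rates hold asymptotically on twice continuously differentiable, strongly convex functions.
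\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}
\min_{x\in\mathbb R^n}f(x),
\end{equation}
where $f$ is smooth and strongly convex, with minimizer $x^*$ and condition number $\kappa$. Writing $g_k=\nabla f(x_k)$, a Conjugate Gradient (CG) method generates
\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},
\end{equation}
normally from $d_0=-g_0$. The classical choices of $\beta_k$, surveyed in \citep{HZ}, all reduce to the method of Hestenes and Stiefel \citep{HS} when $f$ is quadratic and the line search is exact. Fathi Hafshejani et al.\ \citep{FGHB} combine a non-monotone line search with the parameter
\begin{equation}\label{beta}
\beta_k=\omega\frac{\|g_k\|}{\|d_{k-1}\|},\qquad \omega\in(0,1),
\end{equation}
and prove that $\|g_k\|\to0$. The endpoint $\omega=1$ is the average direction strategy that Sherali and Ulular \citep{SU} introduced for subgradient methods. Unlike the classical choices, \eqref{beta} does not produce conjugate directions. It is therefore natural to ask what the term $\beta_kd_{k-1}$ achieves. To separate its effect from that of the step size rule, we use exact line search throughout.

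In this setting $d_k$ makes the constant angle $\arctan\omega$ with $-g_k$. The closest earlier result is due to de Klerk, Glineur and Taylor \citep[Theorem 5.1]{dKGT}. If $f$ is strongly convex with Lipschitz gradient, and the sine of the angle between a descent direction $d_k$ and $-g_k$ is at most $c<1$, then exact line search gives
\begin{equation}\label{angle}
f(x_{k+1})-f(x^*)\le\left(\frac{G\kappa-1}{G\kappa+1}\right)^2\bigl(f(x_k)-f(x^*)\bigr),\qquad G=\frac{1+c}{1-c}.
\end{equation}
For $c=0$ this is the Kantorovich rate of steepest descent, attained by the zigzag orbits studied by Akaike \citep{Akaike}. Das Gupta et al.\ \citep{DFST} derive their analytical rates for the Fletcher--Reeves and Polak--Ribi\`ere--Polyak methods from \eqref{angle}. Exact asymptotic rates have recently been found for Nesterov's method \citep{PS} and for the Barzilai--Borwein method \citep{YY}, but these results do not cover \eqref{beta}. To our knowledge, \eqref{angle} is the best rate available for it. This leaves the following issues.
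\begin{itemize}
\item The bound \eqref{angle} is worse than that of steepest descent for every $\omega>0$. It is attained on quadratics by suitably tilted directions \citep[Example 5.2]{dKGT}, so the angle alone cannot give more. We follow two scalar quantities that carry information between iterations, and obtain the exact worst-case rate for the whole range $0\le\omega\le1$ when $\kappa$ is large. It has $\kappa/G$ in place of $G\kappa$.
\item With exact line search, $d_k$ is a descent direction for every $\omega\ge0$. For large $\omega$, \eqref{angle} gives $O(\omega^2\kappa)$ iterations per digit. We prove the bound $O(\omega^3+\kappa/\omega)$ on quadratics, which is $O(\kappa^{3/4})$ at $\omega=\kappa^{1/4}$.
\item The slowest orbits of steepest descent are planar zigzags. We show that this remains true for $\omega\le1$ and large $\kappa$. For large $\omega$, we construct three-dimensional helical orbits that are slower than the zigzag.
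\end{itemize}
Section \ref{s:main} states the upper bounds and Section \ref{s:ex} gives the slow orbits. The proofs are in Appendices \ref{AppA} and \ref{AppB}.

\section{Convergence rates of the constant-angle method}\label{s:main}
We study \eqref{iter}--\eqref{beta} with a fixed $\omega\ge0$ and exact line search; see Algorithm \ref{alg} in Appendix \ref{AppA}. All upper bounds allow $d_0$ to be any descent direction. We use one of the following assumptions, in which $0<\mu<L$ and $\kappa=L/\mu$.
\begin{description}
\item[H1] $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric and $\mu I\preceq A\preceq LI$.
\item[H2] $f$ is twice continuously differentiable and strongly convex, its gradient is Lipschitz continuous, and $A=\nabla^2f(x^*)$ satisfies $\mu I\preceq A\preceq LI$.
\end{description}

\subsection{Two scalar recurrences}
Put
\[
c=\frac{\omega}{\sqrt{1+\omega^2}},\qquad s=\frac1{\sqrt{1+\omega^2}},\qquad
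G=\frac{1+c}{1-c}=\bigl(\omega+\sqrt{1+\omega^2}\bigr)^2,\qquad \rho=\frac{\kappa-G}{\kappa+G}.
\]
With $\|v\|_A=(v^TAv)^{1/2}$, we write
\[
u_k=\frac{d_k}{\|d_k\|},\quad \gamma_k=\|g_k\|,\quad t_k=\|x_{k+1}-x_k\|,\quad \phi_k=\|x_k-x^*\|_A,\quad D_k=\phi_k^2-\phi_{k+1}^2 .
\]
Exact line search gives $g_k^Tu_{k-1}=0$. Hence, for $k\ge1$ and $g_k\ne0$,
\begin{equation}\label{geom}
\|d_k\|=\frac{\gamma_k}{s},\qquad u_k=cu_{k-1}-s\frac{g_k}{\gamma_k},\qquad u_k^Tu_{k-1}=c,\qquad g_k^Tu_k=-s\gamma_k .
\end{equation}
The information that \eqref{angle} discards is contained in
\[
p_k=u_{k-1}^T(x^*-x_k),\qquad q_k=-u_{k-1}^TAd_k .
\]
The first measures how well the last direction aims at the minimizer. The second measures the failure of conjugacy. Both obey linear recurrences with the same damping factor.

\begin{lemma}\label{rec}
Let (H1) hold, $k\ge1$ and $g_k\neq0$. Then $D_k=st_k\gamma_k=t_k^2u_k^TAu_k$, $\ g_k^Tg_{k+1}=-ct_kq_k$, and
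\begin{equation}\label{pq}
p_{k+1}=cp_k+\frac{s\phi_k^2}{\gamma_k}-t_k,\qquad
q_{k+1}=cq_k+\frac{\gamma_{k+1}(\gamma_{k+1}-c\gamma_k)}{t_k}.
\end{equation}
\end{lemma}

\subsection{The exact rate for $\omega\le1$}
\begin{theorem}\label{sharp}
There are absolute constants $\kappa_0$ and $C_0$ with the following property. Let (H1) hold in any dimension, with $\kappa\ge\kappa_0$, and let $0\le\omega\le1$. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\|x_k-x^*\|_A\le\Bigl(1+\frac{C_0}{\sqrt\kappa}\Bigr)\left(\frac{\kappa-G}{\kappa+G}\right)^k\|x_0-x^*\|_A\qquad\text{for all }k\ge0 .
\end{equation}
The factor is exact: there is a run in $\mathbb R^2$ with $d_0=-g_0$ and $\phi_{k+1}=\rho\phi_k>0$ for all $k\ge1$.
\end{theorem}

The proof adds small multiples of $p_k$, $q_k$ and $\sqrt{\gamma_k\phi_k}$ to $\phi_k$, and shows that the result contracts by $\rho$ at every step.

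\subsection{Acceleration for large $\omega$}
For large $\omega$ the path turns slowly and stays close to a level ellipsoid of $f$, so it resembles a geodesic. Along a geodesic of the ellipsoid with unit tangent $u$, the quantity $\|g\|^2u^TAu$ is constant; this is the classical integral of Joachimsthal (see \citep{Tab}). This suggests considering
\[
J_k=\max\{-\gamma_kq_k,\,0\}=s^{-1}\gamma_k^2\max\{u_{k-1}^TAu_k,\,0\}.
\]
The next lemma shows that $J_k$ can only be sustained by a decrease of $f$.

\begin{lemma}\label{joach}
Let (H1) hold, $k\ge1$ and $g_k\ne0$. Then
\[
J_{k+1}\le cJ_k+\frac{sL^2}{8}D_k,\qquad \gamma_k^2\le LD_k+\sqrt{2D_kJ_k/s}.
\]
\end{lemma}

\begin{theorem}\label{acc}
Let (H1) hold, let $\omega\ge0$ and $0<\varepsilon<1$, and put
\[
M=\left\lceil 3(1+\omega^2)^{3/2}+\frac{32\kappa}{\sqrt{1+\omega^2}}\right\rceil .
\]
Then Algorithm \ref{alg} satisfies $f(x_k)\le\varepsilon f(x_0)$ for all $k\ge1+2M\lceil\log_2(1/\varepsilon)\rceil$. For $\omega=\kappa^{1/4}$ we have $M\le\lceil41\kappa^{3/4}\rceil$.
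\end{theorem}

Precise tuning is not needed to beat the order of steepest descent, since $M=o(\kappa)$ whenever $\omega\to\infty$ and $\omega=o(\kappa^{1/3})$. Linear CG has a better bound on quadratics, but it relies on the lengths of the gradients. By \eqref{geom}, the iterates of Algorithm \ref{alg} do not change when $f$ is replaced by $\psi\circ f$ with $\psi'>0$. Our bounds on $\phi_k$ therefore hold for all these functions, convex or not.

\subsection{Non-quadratic functions}
\begin{corollary}\label{local}
Let (H2) hold, and let $r=\limsup_k\|x_k-x^*\|^{1/k}$ for a run of Algorithm \ref{alg}. Then $r\le2^{-1/(4M)}$. If $\omega\le1$ and $\kappa\ge\kappa_0$, then $r\le(\kappa-G)/(\kappa+G)$.
\end{corollary}

\section{Worst-case examples}\label{s:ex}
Let $R(\omega,\kappa)$ be the supremum of $\limsup_k\phi_k^{1/k}$ over all dimensions, all $f$ satisfying (H1) and all $x_0$, with $d_0=-g_0$. Two planar orbits, a zigzag and a spiral, bound it from below.

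\begin{proposition}\label{planar}
For all $\omega\ge0$ and $\kappa>1$,
\[
R(\omega,\kappa)\ge\max\left\{\frac{\kappa-G}{\kappa+G},\ \frac{G-1}{G+1}\right\}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
If $\kappa>G$, there is a run in $\mathbb R^2$ with $d_0=-g_0$ and $\phi_{k+1}=\rho\phi_k>0$ for all $k\ge1$.
\end{proposition}

Thus $R(\omega,\kappa)=\rho$ in the range of Theorem \ref{sharp}. Table \ref{tab} compares this with \eqref{angle}. At $\omega=1$ the two differ by a factor of about $34$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\omega$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $1$\\
\midrule
Bound \eqref{angle}: $G$ & $1$ & $1.64$ & $2.62$ & $4$ & $5.83$\\
Exact value: $1/G$ & $1$ & $0.61$ & $0.38$ & $0.25$ & $0.17$\\
\bottomrule
\end{tabular}
\caption{Worst-case iterations per digit on quadratics, relative to steepest descent, as $\kappa\to\infty$.}\label{tab}
\end{table}

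One might expect the zigzag to be the slowest orbit for every fixed $\omega$ once $\kappa$ is large. The next result shows that \eqref{main} does require a restriction on $\omega$.

\begin{proposition}\label{helix}
For every sufficiently large $\omega$ there is $\kappa_1(\omega)$ such that the following holds for all $\kappa\ge\kappa_1(\omega)$. There are a quadratic on $\mathbb R^3$ satisfying (H1), a point $x_0$ and a descent direction $d_0$ for which $\phi_{k+2}=\tilde\rho^{\,2}\phi_k>0$ for all $k$, where $1-\tilde\rho\le0.7\,(1-\rho)$.
\end{proposition}

The initial direction in this example is not $-g_0$.

\section{Conclusion}
In this paper, we showed that under exact line search the parameter \eqref{beta} improves the worst-case rate of steepest descent on ill-conditioned quadratics. For $\omega\le1$ it divides the condition number by exactly $(\omega+\sqrt{1+\omega^2})^2$, and for $\omega=\kappa^{1/4}$ it lowers the exponent of $\kappa$ to at most $3/4$. Three points remain open. The threshold $\kappa_0$ comes from a compactness argument, and we have not computed it. The best exponent over all $\omega$ lies between $1/2$ and $3/4$, and we have not determined it. Finally, our proofs do not cover the inexact non-monotone line search of \citep{FGHB}.

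\appendix
\section{Appendix A}\label{AppA}
\subsection{Algorithm}
If Algorithm \ref{alg} stops, all later iterates are taken to be $x^*$. In the proofs we translate so that $x^*=0$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$x_0\ne x^*$, $\omega\ge0$, and $d_0$ with $g_0^Td_0<0$ (by default $d_0=-g_0$)}
$k\leftarrow0$\;
\While{$g_k\ne0$}{
$\alpha_k\leftarrow\arg\min_{\alpha}f(x_k+\alpha d_k)$\;
$x_{k+1}\leftarrow x_k+\alpha_kd_k$\;
$d_{k+1}\leftarrow-g_{k+1}+\omega\|g_{k+1}\|\,d_k/\|d_k\|$\;
$k\leftarrow k+1$\;}
\caption{\textbf{The constant-angle conjugate gradient method}}\label{alg}
\end{algorithm}

\subsection{Convergence for $\omega\le1$}
\begin{proof}[Proof of Lemma \ref{rec}]
We have $g_{k+1}=g_k+t_kAu_k$. From $g_{k+1}^Tu_k=0$ and \eqref{geom} we get $t_ku_k^TAu_k=s\gamma_k$, and expanding $\|x_k+t_ku_k\|_A^2$ gives the formulas for $D_k$. Next, $g_{k+1}^Tu_{k-1}=t_ku_{k-1}^TAu_k=-st_kq_k/\gamma_k$, so
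\[
0=g_{k+1}^Td_k=-g_k^Tg_{k+1}+\tfrac cs\gamma_k\,g_{k+1}^Tu_{k-1}=-g_k^Tg_{k+1}-ct_kq_k .
\]
Since $g_k^Tx_k=\phi_k^2$, \eqref{geom} gives
\begin{equation}\label{ux}
-u_k^Tx_k=cp_k+s\phi_k^2/\gamma_k ,
\end{equation}
and $p_{k+1}=-u_k^Tx_k-t_k$. Finally,
\[
t_kq_{k+1}=(g_k-g_{k+1})^T\bigl(-g_{k+1}+\tfrac cs\gamma_{k+1}u_k\bigr)=ct_kq_k+\gamma_{k+1}^2-c\gamma_k\gamma_{k+1}.\qedhere
\]
\end{proof}

For the rest of this subsection let $\kappa>G$, so that $0<\rho<1$, and put $\sigma=\sqrt{1-\rho^2}$. Multiplying $A$ by a positive constant does not change the iterates. As $\kappa=G(1+\rho)/(1-\rho)$, we may assume
\begin{equation}\label{norm}
L=(1+c)(1+\rho),\qquad\mu=(1-c)(1-\rho).
\end{equation}
Then $L+\mu=2(1+c\rho)$, $L-\mu=2(c+\rho)$ and $\mu L=s^2\sigma^2$. Define
\[
\Gamma_k=\gamma_k/\sigma,\qquad T_k=st_k/\sigma,\qquad P_k=s\sigma p_k,\qquad Q_k=q_k/(s\sigma).
\]
We drop the index $k$ and mark the index $k+1$ by a prime. Lemma \ref{rec} becomes
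\begin{equation}\label{scaled}
\phi'^2=\phi^2-\sigma^2T\Gamma,\qquad P'=cP+\frac{s^2\phi^2}{\Gamma}-\sigma^2T,\qquad Q'=cQ+\frac{\Gamma'(\Gamma'-c\Gamma)}{T}.
\end{equation}
The bounds on the spectrum of $A$ give upper bounds on $P$ and $Q$.

\begin{lemma}\label{spec}
For $k\ge1$ with $g_k\ne0$,
\begin{align}
P&\le2\phi-(1-c)\phi^2/\Gamma-(1-\rho)\Gamma,\label{Pb}\\
2cQ&\le2(1+c\rho)\Gamma-\sigma^2T-(\Gamma^2+\Gamma'^2)/T.\label{Qb}
\end{align}
\end{lemma}
\begin{proof}
Let $v=x_k-g_k/L$. For $\lambda\in[\mu,L]$ we have $(1-\lambda/L)^2\le(1/\mu-1/L)\,\lambda(1-\lambda/L)$. Hence
\[
\|v\|^2\le\frac{L-\mu}{\mu L}\Bigl(\phi^2-\frac{\gamma^2}{L}\Bigr)=\frac{2(c+\rho)S}{s^2\sigma^2(1+c)},\qquad S:=(1+c)\phi^2-(1-\rho)\Gamma^2\ge0 .
\]
By \eqref{geom} and \eqref{ux}, we have $\|u_{k-1}+u_k\|^2=2(1+c)$ and
\[
-(u_{k-1}+u_k)^Tv=(1+c)p+s(\phi^2-\gamma^2/L)/\gamma .
\]
Apply the Cauchy--Schwarz inequality and multiply by $s\sigma$ to get
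\[
(1+c)P+(1-c)S/\Gamma\le2\sqrt{(c+\rho)S}.
\]
The number $Z=(1+c)\phi-(1-\rho)\Gamma$ is non-negative, because $S\ge0$ and $1-\rho\le1+c$. Also $Z^2-(c+\rho)S=(1+c)(1-\rho)(\phi-\Gamma)^2\ge0$. So the right side above is at most $2Z$. Substituting $S$ and $Z$ and dividing by $1+c$ gives \eqref{Pb}.

Next, apply $A^2\preceq(L+\mu)A-\mu LI$ to the vector $tu$. By Lemma \ref{rec},
\[
\gamma^2+\gamma'^2+2ctq=\|g'-g\|^2\le(L+\mu)st\gamma-\mu Lt^2 .
\]
Dividing by $\sigma^2T$ gives \eqref{Qb}.
\end{proof}

The following elementary inequality is the limit $\kappa\to\infty$ of the one we need. It is here that $\omega\le1$, that is, $c^2\le1/2$, is essential.

\begin{lemma}\label{key}
Let $0\le c\le2^{-1/2}$, and put
\[
\theta=\frac12+\frac{c}{2s^2},\qquad N=N(\xi,\eta)=\left(\frac{(1-c)\xi^2-2c^2\xi\eta+(1+c)\eta^2}{2s^2}\right)^{1/2}.
\]
On the set $\xi>0$, $\eta\ge0$, $\zeta>0$, the function
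\[
H^*(\xi,\eta,\zeta)=\zeta+\frac{\xi N^2}{\zeta}-\xi+\frac2\xi-3+4\theta\bigl(\sqrt\xi-\sqrt\eta\bigr)
\]
vanishes at $e=(1,1,1)$, is positive elsewhere, and has a positive definite Hessian at $e$.
\end{lemma}
\begin{proof}
We have $1/2\le\theta\le1.21$ and $c^4/s^2\le1/2$. Minimizing over $\eta\in\mathbb R$ gives
\[
N^2\ge\frac{1-c^4/s^2}{2(1+c)}\,\xi^2\ge(0.38\,\xi)^2 .
\]
In particular $N$ is a norm on $\mathbb R^2$. As $N(1,1)=1$ and $\partial_\eta N(1,1)=\theta$, convexity and homogeneity give $N\ge(1-\theta)\xi+\theta\eta$. Clearly $H^*(e)=0$. With $a=\sqrt\xi$ and $b=\sqrt\eta$,
\[
H^*=\frac{(\zeta-aN)^2}{\zeta}+\Phi,\qquad\Phi=2aN-a^2+\frac2{a^2}-3+4\theta(a-b).
\]

\emph{Case $a\le1.3$.} The bound $N\ge(1-\theta)a^2+\theta b^2$ yields
\[
\Phi\ge\frac{2\theta}{a}(ab-1)^2+\frac{(a-1)^2}{a^2}\bigl[2a^3+3a^2+4a+2-2\theta a(a+1)^2\bigr].
\]
The bracket is at least $2+1.58a-1.84a^2-0.42a^3$. This polynomial is concave on $[0,1.3]$ and exceeds $0.02$ at both ends. Therefore
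\[
H^*\ge\frac{(\zeta-aN)^2}{\zeta}+\frac{(ab-1)^2}{a}+\frac{(a-1)^2}{50a^2}.
\]
The functions $a-1$, $ab-1$ and $\zeta-aN$ vanish together only at $e$, where their gradients are linearly independent. This proves positivity in this case, and also the claim about the Hessian.

\emph{Case $a\ge1.3$.} Write $2aN=2N+2(a-1)N$. Use $N\ge(1-\theta)a^2+\theta b^2$ in the first term and $N\ge0.38a^2$ in the second. Since $b^2-2b\ge-1$,
\begin{align*}
\Phi&\ge a^2+\frac2{a^2}-3-2\theta(a-1)^2+0.76a^2(a-1)\\
&\ge(a-1)\Bigl(0.76a^2-1.42a+3.42-\frac2a-\frac2{a^2}\Bigr).
\end{align*}
The last factor is increasing for $a\ge1$ and exceeds $0.13$ at $a=1.3$. Hence $H^*>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Exactness is part of Proposition \ref{planar}, so we prove \eqref{main}. Since $G<6$, we have $\sigma^2\le24/\kappa$. Thus $\rho\to1$ as $\kappa\to\infty$, uniformly in $c\in[0,2^{-1/2}]$. Below, ``for $\rho$ near $1$'' is meant uniformly in $c$, and $C,\delta,\delta'$ denote positive absolute constants. We assume $\rho\ge3/4>c$ from the start.

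\emph{Step 1: reduction to three variables.} For positive numbers $\ell_1,\ell_2,\ell_3$ to be chosen, let
\[
V=\phi-\frac{\sigma^2}{2}\Bigl(\ell_1P+2c\ell_2Q-\ell_3\sqrt{\Gamma\phi}\Bigr).
\]
Fix $k\ge1$ with $g_k\ne0$, and put
\[
\xi=\frac\Gamma\phi,\qquad\eta=\frac{\Gamma'}{\rho\phi},\qquad\zeta=\frac{T\Gamma}{\phi^2},\qquad w=\frac{\phi'}{\phi}=\sqrt{1-\sigma^2\zeta}.
\]
From $\gamma^2\ge\mu\phi^2$ we get $\xi^2\ge(1-c)/(1+\rho)\ge(3/8)^2$. So $(\xi,\eta,\zeta)$ lies in
\[
\Omega_\rho=\{\xi\ge3/8,\ \eta\ge0,\ \zeta>0,\ \sigma^2\zeta\le1\}.
\]
By \eqref{scaled}, the coefficient of $P$ in $P'-\rho P$ is $c-\rho<0$, and likewise for $Q$. We may therefore insert \eqref{Pb} and \eqref{Qb}. This gives $P'-\rho P\ge\phi H_1$ and $2c(Q'-\rho Q)\ge\phi H_2$, and hence
\begin{equation}\label{lyap}
\rho V-V'\ge\frac{\sigma^2\phi}{2}\,H,\qquad H=H_0+\ell_1H_1+\ell_2H_2+\ell_3H_3,
\end{equation}
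where
\begin{align*}
H_0&=\frac{2(\zeta-1)}{\rho+w},\\
H_1&=\frac{(1-c)(1+\rho)-\sigma^2\zeta}{\xi}-(\rho-c)\bigl(2-(1-\rho)\xi\bigr),\\
H_2&=\frac\xi\zeta\bigl[(\rho-c)\xi^2-2c^2\rho\,\xi\eta+(\rho+c)\rho^2\eta^2\bigr]+(\rho-c)\Bigl(\frac{\sigma^2\zeta}{\xi}-2(1+c\rho)\xi\Bigr),\\
H_3&=\rho\sqrt\xi-\sqrt{\rho\eta w}.
\end{align*}
Substitution shows that each $H_i$ vanishes at $e$, where $w=\rho$, for all $\rho$ and $c$.

\emph{Step 2: choice of the multipliers.} The formulas make sense at $\rho=1$, where they read
\[
H_0=\zeta-1,\quad H_1=2(1-c)\Bigl(\frac1\xi-1\Bigr),\quad H_2=2s^2\Bigl(\frac{\xi N^2}{\zeta}-\xi\Bigr),\quad H_3=\sqrt\xi-\sqrt\eta .
\]
Here the gradients of $H_1,H_3,H_2$ at $e$ form a non-singular triangular matrix. So for $\rho$ near $1$ there are unique numbers $\ell_i$, continuous in $(\rho,c)$, such that $\nabla H(e)=0$. We choose these. At $\rho=1$ the values
\[
\ell_1=\frac1{1-c},\qquad\ell_2=\frac1{2s^2},\qquad\ell_3=4\theta
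\]
give $H=H^*$, which is stationary at $e$ by Lemma \ref{key}. They are therefore the chosen values. Consequently, for $\rho$ near $1$, the $\ell_i$ lie in a fixed compact subset of $(0,\infty)$.

\emph{Step 3: $H\ge0$ on $\Omega_\rho$ for $\rho$ near $1$.} On $\Omega_\rho$ we have
\[
H_0\ge\zeta-2,\qquad H_1\ge-2-\tfrac83\sigma^2\zeta,\qquad H_3\ge-\sqrt\eta .
\]
For the first bound, use $\rho+w\le2$ when $\zeta\ge1$ and $\rho+w\ge1$ when $\zeta\le1$. The quadratic form in the square bracket of $H_2$ is uniformly positive definite for $\rho$ near $1$, because it equals $2s^2N^2$ at $\rho=1$. Hence, for $\rho$ near $1$,
\begin{align*}
H&\ge\frac\zeta2+\delta\,\frac{\xi(\xi^2+\eta^2)}{\zeta}-C(1+\xi+\sqrt\eta)\\
&\ge\delta'\Bigl(\zeta+\frac1\zeta+\xi^{3/2}+\eta\Bigr)-C(1+\xi+\sqrt\eta).
\end{align*}
The second line uses $\xi\ge3/8$ and the arithmetic--geometric mean inequality on half of the first two terms. Thus $H>0$ on $\Omega_\rho$ outside a compact set $K\subset\Omega_1$ that does not depend on $(\rho,c)$. For $\rho$ near $1$ we have $K\subset\Omega_\rho$.

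Near $e$, the Hessian of $H$ is jointly continuous in $(\xi,\eta,\zeta,\rho,c)$. By Lemma \ref{key} and compactness of the range of $c$, there is a fixed open ball $U$ about $e$ on which $H$ is convex for $\rho$ near $1$. As $H(e)=0$ and $\nabla H(e)=0$, we get $H\ge0$ on $U$. On $K\setminus U$, the function $H^*$ has a positive lower bound independent of $c$, and $H\to H^*$ uniformly as $\rho\to1$. This proves the claim.

\emph{Step 4: conclusion.} By \eqref{lyap}, $V_k\le\rho^{k-1}V_1$ for every $k\ge1$ with $g_k\ne0$. Since $L\le4$ and $s^2\ge1/2$,
\[
|P|\le\frac{s\sigma\phi}{\sqrt\mu}=\sqrt L\,\phi\le2\phi,\qquad\Gamma\le\frac{2\phi}{\sigma},\qquad|Q|\le\frac{L\Gamma}{s^2}\le8\Gamma .
\]
Hence $|V-\phi|\le C\sigma\phi$. For $\rho$ near $1$ it follows that $\phi_k\le\frac{1+C\sigma}{1-C\sigma}\rho^{k-1}\phi_1$. Together with $\phi_1\le\phi_0$ and $1-\rho^2=\sigma^2\le24/\kappa$, this gives \eqref{main}. If $k=0$ or $g_k=0$, then \eqref{main} is trivial.
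\end{proof}

\subsection{Convergence for arbitrary $\omega$}
The normalization \eqref{norm} is not used in this subsection.

\begin{proof}[Proof of Lemma \ref{joach}]
Let $y=g'-g=tAu$ and $\hat J=-\gamma q$, so that $J=\max\{\hat J,0\}$. By Lemma \ref{rec}, we have $\|y\|^2\le LD$, $\ g^Tg'=ct\hat J/\gamma$, and
\[
E:=\hat J'-c^2\hat J=(c\gamma-\gamma')\Bigl(cq+\frac{\gamma'^2}{t}\Bigr)=(c\gamma-\gamma')\,\frac{y^Tg'}{t}.
\]
Suppose first that $y^Tg'\ge0$. If $\gamma'\ge\gamma$, then $E\le0$. Otherwise let $h=\gamma-\gamma'>0$. Then $2y^Tg'=\|y\|^2-(\gamma^2-\gamma'^2)\le LD-\gamma h$, so
\[
E\le\frac{h(LD-\gamma h)}{2t}\le\frac{L^2D^2}{8\gamma t}=\frac{sL^2D}{8}.
\]
Suppose now that $y^Tg'<0$. Then $\gamma'^2<g^Tg'\le\gamma\gamma'$. So $\hat J>0$, the ratio $r=\gamma'/\gamma$ is less than $1$, and $\gamma'^2\ge r\,g^Tg'$. Therefore $0<-y^Tg'\le(1-r)g^Tg'$, and
\[
E\le\max\{r-c,0\}\,(1-r)\,c\hat J\le c(1-c)\hat J .
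\]
In both cases $\hat J'\le cJ+sL^2D/8$, which proves the first inequality.

For the second, note that $\gamma^2\le\|y\|^2+2g^Tg'\le LD+2DJ/(s\gamma^2)$. If $X>0$ and $X\le a+b/X$ with $a,b\ge0$, then $X\le a+\sqrt b$. Apply this with $X=\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{acc}]
We have $M\ge3/s^3$ and $M>32s\kappa$. It suffices to prove that $\phi_{m+2M}^2\le\phi_m^2/2$ for every $m\ge1$. Suppose this fails for some $m$, and scale the iterates so that $\phi_m=1$. Then $1/2<\phi_k^2\le1$ for $m\le k\le m+2M$, and $\sum_{k=m}^{m+2M-1}D_k<1/2$. All sums below run over $m+M\le k<m+2M$.

We first bound the gradients from above. We have $J_m\le L\gamma_m^2/s\le L^2/s$ and
\[
c^M\le e^{-Ms^2/2}\le e^{-3/(2s)}\le8s^2/9 .
\]
Iterate the first inequality of Lemma \ref{joach} from the index $m$, and use $1-c\ge s^2/2$. This gives
\[
\sum J_k\le\frac1{1-c}\Bigl(c^MJ_m+\frac{sL^2}{16}\Bigr)\le\frac{2L^2}{s}.
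\]
The second inequality of that lemma and the Cauchy--Schwarz inequality give
\[
\sum\gamma_k^2\le\frac L2+\frac{\sqrt2L}{s}\le\frac{2L}{s}.
\]
By H\"older's inequality, $M^3\le(\sum\gamma_k^2)(\sum1/\gamma_k)^2$. Hence
\begin{equation}\label{low}
\sum\frac1{\gamma_k}\ge M^{3/2}\sqrt{\frac{s}{2L}}.
\end{equation}

On the other hand, summing the first recurrence in \eqref{pq} gives
\[
s\sum\frac{\phi_k^2}{\gamma_k}=p_{m+2M}-p_{m+M}+(1-c)\sum p_k+\sum t_k .
\]
Here $|p_k|\le\|x_k\|\le\mu^{-1/2}$ and $1-c\le s^2$. Also $t_k=D_k/(s\gamma_k)$ and $\gamma_k^2\ge\mu/2$, so $\sum t_k\le1/(s\sqrt\mu)$. Since $2+1/s\le3/s\le Ms^2$,
\[
\frac s2\sum\frac1{\gamma_k}\le\frac{2+Ms^2+1/s}{\sqrt\mu}\le\frac{2Ms^2}{\sqrt\mu}.
\]
Together with \eqref{low}, this gives $M\le32s\kappa$, a contradiction.

For $\omega=\kappa^{1/4}$ we have $\kappa^{1/4}\le1/s\le\sqrt2\,\kappa^{1/4}$, and $3\cdot2^{3/2}+32<41$.
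\end{proof}

\begin{proof}[Proof of Corollary \ref{local}]
We use a standard rescaling argument. Assume that the run is infinite and that $f(0)=0$. Then $f(x)$ lies between two positive multiples of $\|x\|^2$. By \eqref{angle}, applied with the global condition number of $f$, we have $x_k\to0$. Fix $j\ge1$, and let $B_j$ be the supremum of $\phi_j^2/\phi_0^2$ over all runs on the quadratic $\frac12x^TAx$. We claim that
\[
\limsup_k f(x_{k+j})/f(x_k)\le B_j .
\]

Since $f(x_k)$ decreases, the vectors $x_{k+i}/\|x_k\|$, $0\le i\le j$, are bounded. Pass to a subsequence that realizes the upper limit and along which $x_{k+i}/\|x_k\|\to\bar x_i$ and $u_{k+i}\to\bar u_i$. Then $g_{k+i}/\|x_k\|\to A\bar x_i$, the norms $\|\bar x_i\|_A$ are non-increasing in $i$, and the upper limit equals $\|\bar x_j\|_A^2/\|\bar x_0\|_A^2$. If $\bar x_j=0$, the claim holds. Otherwise no $\bar x_i$ vanishes, and \eqref{geom} and the relations $x_{k+1}-x_k\in\mathbb Ru_k$, $g_{k+1}^Tu_k=0$ pass to the limit. So $\bar x_0,\dots,\bar x_j$ is a run on the quadratic with initial descent direction $\bar u_0$, and the claim holds again.

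It follows that $r\le B_j^{1/(2j)}$ for every $j$. Let $j\to\infty$ and apply Theorems \ref{sharp} and \ref{acc}.
\end{proof}

\section{Appendix B}\label{AppB}
\subsection{The zigzag and the spiral}
\begin{proof}[Proof of Proposition \ref{planar}]
Let $\kappa>G$, and let $A=\operatorname{diag}(\mu,L)$ be normalized by \eqref{norm}. With $m_\pm=\sqrt{(1\pm c)/2}$, so that $2m_+m_-=s$, define
\[
u_k=-\bigl(m_+,\,(-1)^km_-\bigr),\qquad g_k=\rho^k\bigl(m_-,\,(-1)^km_+\bigr),\qquad x_k=A^{-1}g_k .
\]
Substitution gives
\[
g_{k+1}^Tu_k=0,\qquad u_{k+1}=cu_k-s\,g_{k+1}/\|g_{k+1}\|,\qquad g_{k+1}-g_k=(\rho^k/s)Au_k .
\]
So this is a run of Algorithm \ref{alg}, and $\phi_{k+1}=\rho\phi_k$. To start it with a steepest descent step, note that $g_1^TAu_0=s\rho(c+\rho)>0$. Replace $x_0$ by $x_1-tu_0$ with $t=\|g_1\|^2/g_1^TAu_0$. The gradient there is orthogonal to $g_1$, and its inner product with $u_0$ is $-tu_0^TAu_0<0$. It is therefore a negative multiple of $u_0$. The iterates from $x_1$ on are unchanged. This proves the last claim and $R\ge\rho$. The latter is trivial for $\kappa\le G$.

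Now let $c>0$ and $A=\mu\operatorname{diag}(1,1+\delta)$ with $0<\delta<\min\{c,\kappa-1\}$. Take $d_0=-g_0$ and $x_0=(1,1)$, so that $x_1\ne0$. For $k\ge1$, the point $x_k$ is $A$-orthogonal to $u_{k-1}$, and $x_{k+1}$ is its $A$-orthogonal projection onto the line $A$-orthogonal to $u_k$. Since we are in the plane,
\[
\frac{\phi_{k+1}}{\phi_k}=\frac{|u_{k-1}^TAu_k|}{\|u_{k-1}\|_A\|u_k\|_A}\ge\frac{c-\delta}{1+\delta}.
\]
Letting $\delta\to0$ gives $R\ge c=(G-1)/(G+1)$. The second inequality of the proposition follows from $\max\{\kappa/G,G\}\ge\sqrt\kappa$.
\end{proof}

\subsection{The helix}
\begin{proof}[Proof of Proposition \ref{helix}]
Put $Y=2s^2/5$, $b=\sqrt{1-Y}$, $a=c/b$ and $X=1-a^2=3s^2/(5b^2)$. With $W=\operatorname{diag}(1,-1,-1)$, define unit vectors
\[
u_0=(a,\sqrt X,0),\qquad u_1=(b,0,\sqrt Y),\qquad u_{k+2}=Wu_k\quad(k\ge-1).
\]
Then $u_k^Tu_{k-1}=c$ for all $k\ge0$. Let $\gamma_0=bX$, and let $\gamma_1,\gamma_2>0$ be chosen below. Put $\tilde\rho=\sqrt{\gamma_2/\gamma_0}$, $\gamma_{k+2}=\tilde\rho^{\,2}\gamma_k$ and
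\[
g_k=\gamma_k(cu_{k-1}-u_k)/s .
\]
Then $\|g_k\|=\gamma_k$, $g_k^Tu_{k-1}=0$, $u_k=cu_{k-1}-sg_k/\gamma_k$ and $g_{k+2}=\tilde\rho^{\,2}Wg_k$. Suppose that $A\succ0$ commutes with $W$, and that
\begin{equation}\label{step}
s(g_{i+1}-g_i)=\tau_iAu_i\quad\text{with }\tau_i>0,\qquad i=0,1 .
\end{equation}
Then $x_k=A^{-1}g_k$ is a run with $d_0=u_0$ and $\phi_{k+2}=\tilde\rho^{\,2}\phi_k$.

To solve \eqref{step}, we compute
\begin{align*}
s(g_1-g_0)&=\bigl(\gamma_0aY-\gamma_1bX,\ (\gamma_0+c\gamma_1)\sqrt X,\ (c\gamma_0-\gamma_1)\sqrt Y\bigr),\\
s(g_2-g_1)&=\bigl(\gamma_1bX-\gamma_2aY,\ (\gamma_2-c\gamma_1)\sqrt X,\ (\gamma_1+c\gamma_2)\sqrt Y\bigr).
\end{align*}
Take $\tau_0=(c\gamma_0-\gamma_1)Y$, $\tau_1=(\gamma_2-c\gamma_1)X$ and $A=\operatorname{diag}(\mu,B)$, where
\[
B=\begin{pmatrix}(\gamma_0+c\gamma_1)/\tau_0&(XY)^{-1/2}\\(XY)^{-1/2}&(\gamma_1+c\gamma_2)/\tau_1\end{pmatrix}.
\]
The last two coordinates of \eqref{step} then hold. The first coordinates read
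\begin{equation}\label{first}
\mu a\tau_0=\gamma_0aY-\gamma_1bX,\qquad\mu b\tau_1=\gamma_1bX-\gamma_2aY .
\end{equation}
This is a linear system for $(\gamma_1,\gamma_2)$. At $\mu=0$ it is non-singular, with solution $(aY,bX)$. For this solution, as $\omega\to\infty$,
\[
\frac{\tau_0}{s^4}\to\frac2{25},\qquad\frac{\tau_1}{s^4}\to\frac3{25},\qquad\frac{XY}{s^4}\to\frac6{25},\qquad s^2B\to\begin{pmatrix}25/2&5/\sqrt6\\5/\sqrt6&25/3\end{pmatrix}.
\]
The limit matrix has eigenvalues $40/3$ and $15/2$.

Fix a large $\omega$. By continuity, for all small $\mu>0$ the solution of \eqref{first} has $\gamma_1,\gamma_2,\tau_0,\tau_1>0$ and $B\succ\mu I$. The condition number $\kappa=\lambda_{\max}(B)/\mu$ is continuous in $\mu$ and tends to infinity as $\mu\to0$, so it takes every sufficiently large value. Adding the equations \eqref{first} gives $(1-\tilde\rho^{\,2})cXY=\mu(a\tau_0+b\tau_1)$. Also $\kappa(1-\rho^2)\to4G$ as $\mu\to0$. Therefore
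\[
\lim_{\mu\to0}\frac{1-\tilde\rho}{1-\rho}=\left.\frac{\lambda_{\max}(B)\,(a\tau_0+b\tau_1)}{4G\,cXY}\right|_{\mu=0}.
\]
As $\omega\to\infty$ we have $s^2G\to4$, so the right side tends to $\frac1{16}\cdot\frac{40}{3}\cdot\frac56=\frac{25}{36}<0.7$.
\end{proof}

\end{document}
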